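# How Fast Can Discarded Energy Grow? An Exact Law for Gradient Descent on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run gradient descent with step $\eta\le 1/L$ on an $L$-smooth convex quadratic. Let $\sigma_j(N)$ be the singular values of the first $N$ updates, and let $T_r(N)=\sum_{j>r}\sigma_j(N)^2$ be the energy discarded at rank $r$. We prove that, for all $N>r$,

$$T_r(N+1)-T_r(N)\le \frac{2r+1}{N-r}\,\sigma_{r+1}(N)^2 .$$

Thus $T_r(N)/\binom{N+r}{2r+1}$ never increases, whatever the dimension or condition number. From $P>r$ updates we also construct a rank-$r$ forecast that uses no Hessian information. Its error at every time $t\ge P$ is at most $\sigma_{r+1}(P)p_r(t)$, where $p_r$ is the orthonormal discrete Chebyshev polynomial of the window. The historical SVD subspace obeys the same bound. The growth law and the subspace bound become equalities as $\eta\to0$, and no rank-$r$ method improves the forecast bound by a constant factor at all times. For general smooth convex losses, no such growth law holds.

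**Table of Contents**

01 Low-Rank Training and Discarded Energy

02 Past Spectrum vs. Future Response

03 Sign and Oscillation Geometry

04 Sharpness and Scope

05 Concluding Remarks

## 01 Low-Rank Training and Discarded Energy

### From compact histories to a growth law

1. **Compact histories.** A few directions often carry almost all the energy of a training run.
2. **Extrapolation.** Methods that skip training steps rely on the run staying compact after observation ends.
3. **The difficulty.** Wu and Zhou [1] show that a weak historical direction can dominate the forecast error. They calibrate this effect for rank one, with fixed windows and $\eta\to0$.
4. **This work.** For convex quadratic dynamics, we find the exact worst case at every rank and window length, over all steps $\eta\le1/L$.

**Problem statement.** Given the energy that rank $r$ discards today, how much can it discard later, and how accurately can a rank-$r$ model predict the continuation?

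### Related work: three lines of research

**Training subspaces.** Li et al. [2] train within a subspace extracted from past iterates, and RELEX [3] extrapolates a rank-one fit. Wu and Zhou [1] prove that the rank-one energy tail is $M=C_P(\eta\beta_0)^2+O(\eta^3)$, where $C_P=(P^2-1)/12$ and $\beta_0$ is the transverse curvature. They also show that the omitted response is asymptotically proportional to $\sqrt M$. Their expansions allow nonquadratic losses, but hold for fixed windows as the step vanishes.

**Krylov and Gramian spectra.** Beckermann and Townsend [4] bound the decay of singular values within one Krylov or Hankel matrix. Trélat and Zuazua [5] expand Gramian spectra for small times. We compare the spectra of two arbitrary windows. A precedent in spirit is Jawecki, Auzinger and Koch [6], where the leading small-time term of a Krylov error is shown to be an upper bound.

**Reduced models and exponential fitting.** Pointwise POD estimates such as [7] concern the sampled interval, and Lu and Tartakovsky [8] give error estimators for DMD extrapolation. Our forecast uses the model class of optimized DMD [9]. Taking exponents from the roots of a singular vector goes back to Adamjan–Arov–Krein theory and Beylkin and Monzón [10]. Lemma 4 below is the Melkman–Micchelli argument [11]. Lemma 3(a) is in the spirit of the comparison theorems of Borwein and Erdélyi [12].

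### Remaining gap and contributions

To our knowledge, the following three results are new. All concern convex quadratics with $\eta\le1/L$.

**Growth law.** The first discarded singular value controls the growth of the entire discarded energy (Theorem 1).

**Certified forecast.** The same number bounds the error of an explicit rank-$r$ forecast, and of the historical SVD subspace, at every future time (Theorem 2).

**Exact worst case.** The small-step limit is extremal (Theorem 3). In particular, the coefficient $C_P$ of [1] governs an inequality with no remainder.

## 02 Past Spectrum vs. Future Response

### The theorems concern one fixed convex quadratic

| Item | Assumption |
|---|---|
| Dynamics | Exact gradient descent, $0<\eta\le1/L$ |
| Loss | Quadratic, with Hessian $0\preceq A\preceq LI$ |
| Dimension and eigenvalues | Otherwise arbitrary |
| Windows | Any length greater than the rank |

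These are the LocalFull dynamics of [1], with the history generated by the same quadratic. The updates are

$$u_t=\theta_{t+1}-\theta_t=B^tu_0,\qquad B=I-\eta A,\qquad 0\preceq B\preceq I .$$

Let $U_N=[u_0,\dots,u_{N-1}]$ have singular values $\sigma_1(N)\ge\sigma_2(N)\ge\cdots$, padded with zeros. Put

$$T_r(N)=\sum_{j>r}\sigma_j(N)^2,\qquad b_r(N)=\binom{N+r}{2r+1}.$$

The history is $U_P$, and the energy tail of [1] is $M=T_1(P)/T_0(P)$. The historical SVD subspace $V_r$ is spanned by $r$ leading left singular vectors of $U_P$.

Let $p_0^N,p_1^N,\dots$ be the polynomials with positive leading coefficients that are orthonormal for counting measure on $\{0,\dots,N-1\}$. Write $p_j=p_j^P$. The monic multiple of $p_r^N$ has squared norm [13, §2.8]

$$D_N^*=(r!)^2\,b_r(N)\Big/\binom{2r}{r}.\tag{1}$$

### One singular value controls the growth of the whole tail

**Theorem 1 (exact growth law).** Under the assumptions above, for $0\le r<N$,

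$$T_r(N+1)-T_r(N)\le\frac{2r+1}{N-r}\,\sigma_{r+1}(N)^2.\tag{2}$$

Consequently, $\sigma_{r+1}(N)^2/b_r(N)$ and $T_r(N)/b_r(N)$ are nonincreasing in $N>r$. For $r<P\le N$,

$$T_r(N)\le T_r(P)+\left(\frac{b_r(N)}{b_r(P)}-1\right)\sigma_{r+1}(P)^2.\tag{3}$$

For the windows used in [1], $P=8$ and $N=32$. The energy outside the best line then grows by a factor below $65$, and the energy outside the best plane by a factor below $1105$.

### The history alone gives a certified forecast

Choose nodes $\zeta\in[0,1]^r$ and set $\omega(z)=\prod_i(z-\zeta_i)$. Let $\mathcal E_\zeta$ be the $r$-dimensional space of sequences solving the recurrence with characteristic polynomial $\omega$. For distinct nodes, it is spanned by the sequences $\zeta_i^t$. For $\zeta=(1,\dots,1)$, it consists of the polynomials of degree below $r$.

Fit each coordinate of $u_0,\dots,u_{P-1}$ by least squares in $\mathcal E_\zeta$. Let $\hat u_t$ be the fitted sequence, continued to all $t$. It stays in one subspace of dimension at most $r$ and depends continuously on $\zeta$. Its historical error is

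$$\varepsilon(\zeta)=\big\|U_P-[\hat u_0,\dots,\hat u_{P-1}]\big\|_{\rm op}.$$

Let $\mu$ be the spectral measure of $(B,u_0)$, so that $\|w(B)u_0\|^2=\int w^2\,d\mu$ for polynomials $w$. Call the window $N$ *regular* if $\mu$ has more than $N$ atoms, all in $(0,1)$.

**Theorem 2 (forecast from the first discarded singular value).** Under the assumptions above, let $0\le r<P\le t$.

(a) For every $\zeta\in[0,1]^r$, we have $\|u_t-\hat u_t\|\le\varepsilon(\zeta)\,p_r(t)$.

(b) We have $\min_\zeta\varepsilon(\zeta)=\sigma_{r+1}(P)$. If the window $P$ is regular, form the polynomial whose coefficients are the entries of the $(r+1)$-st right singular vector of $U_P$. It has exactly $r$ roots in $(0,1)$, and they form a minimizer.

(c) The historical SVD subspace satisfies $\operatorname{dist}(u_t,V_r)\le\sigma_{r+1}(P)\,p_r(t)$.

In the regular case, the forecast costs one SVD, one root computation and one least-squares fit.

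For example, take $r=1$ and the future displacement $z_h=\sum_{t=P}^{P+h-1}u_t$. Summing (c) gives a square-root calibration with no remainder:

$$\operatorname{dist}(z_h,V_1)\le \frac{P+h}{2\sqrt{C_P}}\,\sqrt M\cdot\frac{h\,\|U_P\|_F}{\sqrt P}.$$

## 03 Sign and Oscillation Geometry

### Proof idea: move every mode to zero curvature

We bound the forecast error of each mode by its contribution to one historical residual. The largest amplification occurs for a mode that does not decay. That amplification is in turn largest when all fitted nodes approach $1$, where exponential sums become polynomials. A final sign argument transfers the result to the SVD subspace.

Identify $w\in\mathbb R^N$ with the polynomial $w(z)=\sum_{j<N}w_jz^j$, so that $U_Nw=w(B)u_0$. The norm $\|w\|$ is the Euclidean norm of the coefficients, and $\langle v,w\rangle_\mu=\int vw\,d\mu$.

We use **Descartes' rule** in two forms. Suppose a nonzero sequence $(c_j)$ has $s$ sign changes, ignoring zeros.

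- The polynomial $\sum c_jz^j$ has at most $s$ positive roots.
- For $0<x_0<x_1<\cdots$, the exponential sum $t\mapsto\sum c_jx_j^t$ has at most $s$ real zeros.

Both counts include multiplicity. In particular, an exponential sum with $n$ terms changes sign at most $n-1$ times.

### The nondecaying mode is amplified most

Fix $0<\zeta_1<\dots<\zeta_r<1$ and $N>r$. Define

$$v(t)=(\zeta_i^t)_{i\le r},\qquad \Gamma=\sum_{j<N}v(j)v(j)^\top,$$

$$\ell(t)=\Gamma^{-1}v(t),\qquad K_N(t,s)=\ell(t)^\top v(s).$$

The least-squares fit of a sequence $(y_j)_{j<N}$ has value $\sum_{j<N}K_N(t,j)y_j$ at time $t$. Put

$$k_t=(K_N(t,j))_{j<N},\qquad R_t(z)=z^t-k_t(z).$$

Then $R_t$ vanishes at the nodes, and the forecast from window $N$ has error $u_t-\hat u_t=R_t(B)u_0$. Also,

$$\|k_t\|^2=K_N(t,t),\qquad \langle w,k_t\rangle=\sum_i\ell_i(t)\,w(\zeta_i)\quad(w\in\mathbb R^N).\tag{4}$$

The space of fitting residuals is

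$$\mathcal M_N=\{w\in\mathbb R^N: w(\zeta_i)=0\text{ for all }i\}.$$

For window $N$, the historical error $\varepsilon(\zeta)$ is the operator norm of $U_N$ restricted to $\mathcal M_N$.

Let $w_y$ be the projection of $(y^j)_{j<N}$ onto $\mathcal M_N$. Let $\psi_t^N$ be the constant sequence $1$ minus its fit. Its first $N$ entries form $w_1$, and $\psi_t^N=R_t(1)$. Set

$$D_N=\|w_1\|^2=w_1(1),\qquad q_t^N=\psi_t^N/\sqrt{D_N}.$$

**Lemma 1 (signs and domination).** Removable singularities are filled in below.

(a) If $y>0$ is not a node, then $w_y(x)/(\omega(x)\omega(y))>0$ for all $x>0$.

(b) If $t\ge N-1$, then $R_t/\omega>0$ on $(0,\infty)$. Both $R_t'(\zeta_i)$ and $\ell_i(t)$ have the sign of $\omega'(\zeta_i)$. Moreover, $K_N(t,s)\ge0$ for $s\ge N-1$.

(c) If $t\ge N$, then $q_t^N>0$ and $\|R_t\|_\mu\le\varepsilon(\zeta)\,q_t^N$.

*Proof.* (a) The vector $w_y$ is nonzero because $r+1$ distinct geometric sequences are independent on $N\ge r+1$ points. Its entries form an exponential sum with at most $r+1$ terms. The polynomial $w_y$ therefore has at most $r$ positive roots. These are the nodes, and they are simple. Finally, $w_y(y)=\|w_y\|^2>0$ fixes the sign.

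(b) The case $r=0$ is immediate. Otherwise, the coefficients of $R_t$ are $-K_N(t,j)$ for $j<\min(t,N)$, then possibly zeros, then a positive leading coefficient. For $t=N-1$, that coefficient is $1-K_N(t,t)$, which is positive because $\Gamma\succ v(t)v(t)^\top$.

This sequence has at most $r$ sign changes, while $R_t$ vanishes at $r$ nodes. So there are exactly $r$ sign changes, and the nodes are simple and are the only positive roots. This proves the claims about $R_t$.

It also follows that $K_N(t,j)$ changes sign $r-1$ times on $j<\min(t,N)$, and that its last nonzero value there is positive. This exponential sum has $r$ terms, so it has no later zero. By Descartes' rule, its coefficients $\ell_i(t)$ strictly alternate, and positivity for large $j$ gives $\ell_r(t)>0$.

(c) By (a) and (b), $m=R_t/w_1$ is continuous and positive on $(0,\infty)$. For any real $c$, the first $N$ coefficients of $R_t-cw_1$ form an exponential sum with at most $r+1$ terms. There is one further nonzero coefficient. Hence $(m-c)w_1$ has at most $r+1$ positive roots, of which $w_1$ supplies $r$.

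Thus $m$ is injective. It tends to infinity, so it is increasing. On $[0,1]$ we obtain

$$|R_t|\le m(1)|w_1|=\frac{\psi_t^N}{D_N}|w_1|.$$

Now use $\|w_1\|_\mu\le\varepsilon(\zeta)\sqrt{D_N}$. ∎

### Polynomials have the fastest residual growth

**Lemma 2 (one-step comparison).** For $N>r$,

$$\frac{D_{N+1}}{D_N}\le\frac{N+r+1}{N-r}=\frac{D^*_{N+1}}{D^*_N}.$$

*Proof.* The equality follows from (1). By Cauchy–Schwarz,

$$D_N=\max_{0\ne w\in\mathcal M_N}\frac{w(1)^2}{\|w\|^2}.$$

Write a maximizer for $D_{N+1}$ as $\omega y$, with $\deg y\le n=N-r$. Take its normalized polar derivative

$$\tilde y=y+\frac{(1-z)y'}{n}.$$

Then $\deg\tilde y\le n-1$ and $\tilde y(1)=y(1)$. It suffices to prove

$$\|\omega\tilde y\|^2\le\frac{n+2r+1}{n}\|\omega y\|^2.\tag{5}$$

On the unit circle, $|z-\zeta_i|^2=(1-\zeta_i)^2+\zeta_i|z-1|^2$. By Parseval's identity, there are $\gamma_k\ge0$, depending only on the nodes, such that every polynomial $y$ satisfies

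$$\|\omega y\|^2=\sum_{k=0}^r\gamma_k\|(z-1)^ky\|^2 .$$

We compare these terms one at a time.

Put $w=(z-1)^ky$ and $m=n+k$. Direct differentiation gives

$$n(z-1)^k\tilde y=mw+(1-z)w'=:Jw .$$

The map $J:\mathbb R^{m+1}\to\mathbb R^m$ and its adjoint are

$$(Jw)_j=(m-j)w_j+(j+1)w_{j+1},\qquad (J^\top f)_j=(m-j)f_j+jf_{j-1}.$$

Consider a sequence that is a polynomial of degree $i$ in $j$. Neither map raises its degree. They multiply the coefficient of $j^i$ by $m+1+i$ and $m-i$, respectively.

The symmetric matrix $J^\top J$ therefore has eigenvectors $p_i^{m+1}$, with eigenvalues $(m-i)(m+1+i)$. These eigenvalues decrease in $i$.

Since $(z-1)^k$ divides $w$, its coefficient vector is orthogonal to all polynomial sequences of degree below $k$. Hence $\|Jw\|^2\le n(n+2k+1)\|w\|^2$. Dividing by $n^2$ and summing with the weights $\gamma_k$ proves (5). ∎

**Lemma 3 (comparison at every horizon).** Let $N>r$.

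(a) For $t,s\ge N-1$, we have $K_N(t,s)\le\sum_{j<r}p_j^N(t)p_j^N(s)$.

(b) For $t\ge N$, we have $q_t^N\le p_r^N(t)$.

*Proof.* (a) Differentiating $v(t)^\top\Gamma^{-1}v(s)$ gives

$$\frac{\partial K_N(t,s)}{\partial\zeta_i}=\ell_i(s)R_t'(\zeta_i)+\ell_i(t)R_s'(\zeta_i).$$

This is positive by Lemma 1(b). Raise the nodes toward $1$ while keeping them ordered. The kernel increases to the kernel of polynomial least squares.

(b) The sequence $\psi^N-\psi^{N+1}$ belongs to $\mathcal E_\zeta$, so fitting it on window $N+1$ reproduces it. Each $\psi$ is orthogonal to $\mathcal E_\zeta$ on its own window. Hence

$$\psi_t^N-\psi_t^{N+1}=K_{N+1}(t,N)\,\psi_N^N .$$

Pythagoras on window $N+1$ gives

$$D_N+(\psi_N^N)^2=D_{N+1}+K_{N+1}(N,N)(\psi_N^N)^2 .$$

The Sherman–Morrison formula gives $1-K_{N+1}(N,N)=1/(1+K_N(N,N))$. Therefore

$$(q_N^N)^2=\big(1+K_N(N,N)\big)\left(\frac{D_{N+1}}{D_N}-1\right),\tag{6}$$

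$$q_t^N=\sqrt{\frac{D_{N+1}}{D_N}}\;q_t^{N+1}+K_{N+1}(t,N)\,q_N^N .\tag{7}$$

The same derivation applies to fitting $t^r$ by polynomials of degree below $r$. In that case, $q_t^N$ becomes $p_r^N(t)$, $D_N$ becomes $D_N^*$, and the kernel becomes the right side of (a).

For $t=N$, the claim follows from (6), part (a) and Lemma 2. For $t>N$, induct on $t-N$ using (7). Every factor on its right side is nonnegative and at most its polynomial counterpart. ∎

Lemmas 1(c) and 3(b) prove **Theorem 2(a)** for distinct nodes in $(0,1)$. Continuity gives the remaining nodes.

### The first discarded vector supplies the best nodes

Assume for now that the window $N$ is regular. Every minor of

$$G=U_N^\top U_N=\Big(\int x^{i+j}\,d\mu\Big)_{i,j<N}$$

is positive, by Cauchy–Binet and the positivity of generalized Vandermonde determinants.

The Gantmacher–Krein theorem [14, Ch. 5] says that such a matrix has simple positive eigenvalues. If $\varphi_1,\dots,\varphi_N$ are its unit eigenvectors in decreasing order, every nonzero combination of $\varphi_1,\dots,\varphi_n$ has at most $n-1$ sign changes. As a polynomial, such a combination has at most $n-1$ positive roots.

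We need the following consequence.

> **(O)** Suppose a polynomial $w$ is $\mu$-orthogonal to $\varphi_1,\dots,\varphi_r$ and does not vanish at every atom. Then $w$ changes sign at least $r$ times in $(0,1)$.

Indeed, suppose it changes sign at only $n<r$ points. Some nonzero combination $v$ of $\varphi_1,\dots,\varphi_{n+1}$ vanishes at those points. These roots of $v$ are simple, and it has no other positive roots. Then $vw$ has one sign on $(0,1)$ and vanishes only where $w$ does. This contradicts $\int vw\,d\mu=0$.

Write $\varphi=\varphi_{r+1}$ and $\sigma=\sigma_{r+1}(N)$. By (O), $\varphi$ has exactly $r$ positive roots, all simple and in $(0,1)$. **From now on these roots are the nodes.** Choose the sign of $\varphi$ so that $\varphi/\omega>0$ on $(0,\infty)$.

**Lemma 4 (exponential fitting matches the SVD).** For these nodes, $\varepsilon(\zeta)=\sigma$.

*Proof.* The number $\varepsilon(\zeta)^2$ is the norm on $L^2(\mu)$ of the symmetric kernel $w_y(x)=\langle w_x,w_y\rangle$. Since $\varphi\in\mathcal M_N$ and $G\varphi=\sigma^2\varphi$,

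$$\int w_y(x)\varphi(y)\,d\mu(y)=\sigma^2\varphi(x).$$

By Lemma 1(a), the integrand has one sign. Thus

$$\int|w_y(x)|\,|\varphi(y)|\,d\mu(y)=\sigma^2|\varphi(x)| .$$

Atoms at nodes contribute zero rows and columns. At the other atoms $|\varphi|>0$, so Schur's test gives $\varepsilon(\zeta)\le\sigma$. The reverse inequality holds for every rank-$r$ fit by Eckart–Young. ∎

### The SVD subspace is at least as close as the forecast

**Lemma 5 (signs at the nodes).** Let a polynomial $w$ be $\mu$-orthogonal to $\varphi_1,\dots,\varphi_r$. Suppose that, for every real $c$, the polynomial $w-c\varphi$ is nonzero and has at most $r+1$ positive roots. Suppose also that its leading coefficient is positive whenever it has $r+1$ such roots. Then $w(\zeta_i)\omega'(\zeta_i)<0$ for every $i$.

*Proof.* There are more than $r+1$ atoms, so (O) applies to $w-c\varphi$. It gives at least $r$ roots of odd multiplicity in $(0,1)$. A multiple positive root would raise the total count to at least $r+2$. So all positive roots are simple.

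It follows that $W=w'\varphi-w\varphi'$ has no positive zero. Indeed, $(\varphi,\varphi')$ never vanishes on $(0,\infty)$, so a zero of $W$ would be a multiple root of some $w-c\varphi$.

Take $c=w(1)/\varphi(1)$. Then $w-c\varphi$ has $r$ roots in $(0,1)$ and its last positive root at $1$. Its leading coefficient is positive, so its derivative at $1$ is positive. Thus $W(1)>0$, and $W>0$ throughout $(0,\infty)$. Finally, $W(\zeta_i)=-w(\zeta_i)\varphi'(\zeta_i)$. ∎

For $t\ge N$, choose $a\in\operatorname{span}(\varphi_1,\dots,\varphi_r)$ so that $U_Na$ is the projection of $u_t$ onto the leading rank-$r$ SVD subspace of $U_N$. Put $\rho(z)=z^t-a(z)$. The distance from $u_t$ to that subspace is $\|\rho\|_\mu$.

**Lemma 6 (transfer to the SVD).** We have $\|\rho\|_\mu\le\|R_t\|_\mu$ and $\|a\|\ge\|k_t\|$.

*Proof.* The case $r=0$ is immediate. Otherwise, define $f\in\mathbb R^N$ by $f_j=\int x^j\rho\,d\mu$. We apply Lemma 5 to $\rho$ and to $f$.

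The polynomial $\rho$ is $\mu$-orthogonal to $\varphi_1,\dots,\varphi_r$. For every $c$, the polynomial $\rho-c\varphi$ is $z^t$ plus a combination of $\varphi_1,\dots,\varphi_{r+1}$. It is monic and has at most $r+1$ coefficient sign changes. So Lemma 5 applies to $\rho$.

For $i\le r$,

$$\langle f,\varphi_i\rangle_\mu=\sigma_i(N)^2\langle f,\varphi_i\rangle=\sigma_i(N)^2\langle\rho,\varphi_i\rangle_\mu=0 .$$

If $f$ is a multiple of $\varphi$, it vanishes at the nodes. Suppose it is not. Fix $c$ and put $g=\rho-c\varphi/\sigma^2$. The coefficients of $f-c\varphi$ are the first $N$ values of the exponential sum

$$F(j)=\int x^jg(x)\,d\mu(x).$$

Descartes' rule gives

$$\begin{aligned}
\#\{\text{positive roots of }f-c\varphi\}
&\le\#\{\text{sign changes of }(F(j))_{j<N}\}\\
&\le\#\{\text{real zeros of }F\}\\
&\le\#\{\text{sign changes of }g\text{ along the atoms}\}\le r+1 .
\end{aligned}$$

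Suppose equality holds throughout. Then the largest atom with $g\ne0$ lies beyond all positive roots of the monic polynomial $g$. So $g$ is positive there, and $F(j)>0$ for large $j$. Likewise, the last nonzero entry of $(F(j))_{j<N}$ lies beyond all zeros of $F$, so it is positive. Hence Lemma 5 applies to $f$.

In all cases, Lemma 1(b) now gives

$$\sum_i\ell_i(t)\rho(\zeta_i)\le0,\qquad \sum_i\ell_i(t)f(\zeta_i)\le0 .$$

By (4), the second inequality says that $\langle\rho,k_t\rangle_\mu=\langle f,k_t\rangle\le0$. Hence

$$\|\rho\|_\mu^2=\langle\rho,z^t\rangle_\mu\le\langle\rho,R_t\rangle_\mu\le\|\rho\|_\mu\|R_t\|_\mu .$$

The first inequality gives

$$\langle a,k_t\rangle=\sum_i\ell_i(t)\big(\zeta_i^t-\rho(\zeta_i)\big)\ge\|k_t\|^2 .$$

Cauchy–Schwarz completes the proof. ∎

### Completing Theorems 1 and 2

**Regular windows.** Lemma 4 proves Theorem 2(b). Lemma 6 and Theorem 2(a) then give Theorem 2(c).

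For Theorem 1, take $t=N$ and pad the $\varphi_j$ with a zero. The vectors

$$\varphi_{r+1},\dots,\varphi_N,\quad \frac{\rho}{\sqrt{1+\|a\|^2}}$$

are orthonormal in $\mathbb R^{N+1}$. By Ky Fan's minimum principle, $T_r(N+1)$ is at most the sum of their squared images under $U_{N+1}$. Lemmas 6, 1(c) and 4, followed by (6), give

$$T_r(N+1)-T_r(N)\le\frac{\|\rho\|_\mu^2}{1+\|a\|^2}\le\frac{\sigma^2(q_N^N)^2}{1+K_N(N,N)}=\sigma^2\left(\frac{D_{N+1}}{D_N}-1\right).$$

Lemma 2 now proves (2).

**Other windows.** After adding coordinates, every pair $(B,u_0)$ is a limit of regular pairs. Singular values and $\min_\zeta\varepsilon(\zeta)$ are continuous, so (2) and Theorem 2(b) pass to the limit.

For Theorem 2(c), first suppose $\sigma_{r+1}(P)=0$. Some historical update then depends linearly on its predecessors. The range of $U_P$ is therefore $B$-invariant. It lies in $V_r$, so the distance is zero.

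If $\sigma_{r+1}(P)>0$ and $r\ge1$, then $\mu$ has at least $r$ positive atoms. All $r\times r$ minors of $G$ are positive. Perron's theorem for the matrix of these minors gives $\sigma_r(P)>\sigma_{r+1}(P)$. So $V_r$ is continuous under the approximation, as is $V_0=\{0\}$.

**Consequences of (2).** Appending a column decreases no singular value. The increase of $\sigma_{r+1}^2$ is therefore at most the increase of $T_r$. Also, $\sigma_{r+1}^2\le T_r$ and

$$\frac{b_r(N+1)}{b_r(N)}=1+\frac{2r+1}{N-r}.$$

Both monotonicity statements follow. For $N\ge P$, the right side of (2) is then at most

$$\big(b_r(N+1)-b_r(N)\big)\frac{\sigma_{r+1}(P)^2}{b_r(P)}.$$

Summing proves (3). ∎

## 04 Sharpness and Scope

### Small steps are the worst case

The inequalities are homogeneous in $u_0$, so we may hold $u_0$ fixed as $\eta$ varies.

**Theorem 3 (optimal constants).** Fix $A\succeq0$ and $u_0$ with $u_0,Au_0,\dots,A^ru_0$ independent. Let $\beta$ be the distance from $A^ru_0$ to $\operatorname{span}(u_0,\dots,A^{r-1}u_0)$. Fix $N,P>r$ and let $\eta\to0$.

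(a) Both $T_r(N)$ and $\sigma_{r+1}(N)^2$ equal $(1+o(1))\,\eta^{2r}\beta^2b_r(N)/\binom{2r}{r}$. Thus (2) and (3) are asymptotic equalities.

(b) For every fixed $t\ge P$, Theorem 2(c) is an asymptotic equality.

(c) Fix $\kappa<1$. For all sufficiently small $\eta$, no $r$-dimensional subspace $V$ satisfies

$$\operatorname{dist}(u_t,V)\le\kappa\,\sigma_{r+1}(P)p_r(t)\quad\text{for all }t\ge P,$$

even if $V$ is chosen with knowledge of the future.

*Proof.* For fixed $t$,

$$u_t=\sum_{j\le r}\binom tj(-\eta A)^ju_0+O(\eta^{r+1}).$$

Let $\Pi_\eta$ be rank-$r$ orthogonal projectors with $(I-\Pi_\eta)u_t=O(\eta^r)$ at $r+1$ fixed times. Polynomial interpolation shows that $\eta^{j-r}(I-\Pi_\eta)A^ju_0$ is bounded for $j\le r$. Hence $\Pi_\eta$ converges to the projector onto $\operatorname{span}(u_0,\dots,A^{r-1}u_0)$.

Every sequence $\eta\to0$ therefore has a subsequence along which, for every fixed $t$,

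$$\eta^{-r}(I-\Pi_\eta)u_t\to\sum_{j\le r}p_j^N(t)\,c_j,\qquad \|c_r\|=s:=\frac{\beta\sqrt{D_N^*}}{r!}.\tag{8}$$

The value of $\|c_r\|$ comes from comparing coefficients of $t^r$.

First choose a subspace containing $\sum_{t<N}p_j^N(t)u_t$ for all $j<r$. The corresponding sums with $j\ge r$ are $O(\eta^r)$. So (8) applies with $c_j=0$ for $j<r$, and $T_r(N)\le(s^2+o(1))\eta^{2r}$.

We may therefore apply (8) to the SVD subspace. Along the subsequence,

$$\eta^{-2r}T_r(N)\to\sum_{j\le r}\|c_j\|^2\le s^2 .$$

This forces $c_j=0$ for $j<r$. The limiting residual has rank one and norm $s$. With (1), this proves (a), and taking $N=P$ proves (b).

If (c) failed along a sequence $\eta\to0$, then (8) with $N=P$ would give

$$\Big\|\sum_{j\le r}p_j(t)c_j\Big\|\le\kappa s\,p_r(t)\qquad(t\ge P).$$

Dividing by $p_r(t)$ and letting $t\to\infty$ gives $s\le\kappa s$, a contradiction. ∎

### Several other settings reduce to the same recurrence

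Theorems 1 and 2 use only $u_t=B^tu_0$ with $0\preceq B\preceq I$. They apply to the following sequences for a fixed quadratic loss.

| Setting | Sequence to use |
|---|---|
| Convex loss, $\eta\le2/L$ | $\theta_{2t+2}-\theta_{2t}$ |
| Fixed preconditioner $C\succ0$, with $0\preceq\eta C^{1/2}AC^{1/2}\preceq I$ | $C^{-1/2}u_t$ |
| Negative curvature, $-\nu I\preceq A\preceq LI$ with $\nu\ge0$ and $\eta\le1/L$ | $(1+\eta\nu)^{-t}u_t$ |

Some modification is needed for large steps. The pair $B=\operatorname{diag}(1,-1)$, $u_0=(1,1)$ violates (2) at $r=0$, $N=2$.

**Gradient flow.** For $A\succeq0$, let $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$ be the eigenvalues of

$$\int_0^\tau e^{-tA}gg^\top e^{-tA}\,dt .$$

Apply Theorem 1 with $B=e^{-\delta A}$ and $N=\lfloor\tau/\delta\rfloor$, and let $\delta\to0$. Then $\lambda_{r+1}(\tau)/\tau^{2r+1}$ and $\sum_{j>r}\lambda_j(\tau)/\tau^{2r+1}$ are nonincreasing on $(0,\infty)$.

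**Restricted dynamics.** Let $\Pi$ project onto $V_r$. The restricted response of [1] is

$$\hat z_{h+1}=\hat z_h+\Pi(u_P-\eta A\hat z_h),\qquad \hat z_0=0.$$

Put $x_h=\Pi z_h-\hat z_h$ and $y_h=(I-\Pi)z_h$. Then $x_{h+1}=x_h-\eta\Pi A(x_h+y_h)$. Since $(\eta A)^2\preceq\eta A$,

$$\|x_{h+1}\|^2\le\|x_h\|^2-\eta\,x_h^\top Ax_h+\eta\,y_h^\top Ay_h .$$

Summing and applying Theorem 2(c) gives

$$\|z_h-\hat z_h\|\le\sqrt{1+\eta Lh}\;\sigma_{r+1}(P)\sum_{t=P}^{P+h-1}p_r(t).$$

We do not claim that the factor $\sqrt{1+\eta Lh}$ is necessary.

### Noise and model mismatch enter additively

**Corollary 4 (perturbed history).** Under the assumptions of Theorem 2, suppose we observe $\tilde U$ with $\|\tilde U-U_P\|_{\rm op}\le\delta$. Choose $\zeta\in[0,1]^r$ to minimize the operator-norm fitting error of $\tilde U$. The forecast $\hat u_t$ built from $\tilde U$ satisfies

$$\|u_t-\hat u_t\|\le\big(\sigma_{r+1}(\tilde U)+3\delta\big)p_r(t)+\delta\Big(\sum_{j<r}p_j(t)^2\Big)^{1/2}.$$

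*Proof.* The fitting errors of $\tilde U$ and $U_P$ differ by at most $\delta$ for every choice of nodes. By Theorem 2(b), the selected nodes satisfy

$$\varepsilon(\zeta)\le\sigma_{r+1}(P)+2\delta\le\sigma_{r+1}(\tilde U)+3\delta .$$

Apply Theorem 2(a) to $U_Pk_t$. Bound $\|(\tilde U-U_P)k_t\|$ using (4) and Lemma 3(a), which extend to all nodes by continuity. ∎

### Convexity alone gives a different rate

**Proposition 5 (general convex losses).** For gradient descent with $\eta\le1/L$ on any $L$-smooth convex loss and any $r\ge1$,

$$T_r(N)\le\frac{N\|u_0\|^2}{r}.$$

For every $N>P\ge1$, there is such a run with $T_1(P)=0$ and

$$T_r(N)\ge\frac{(N-P)\|u_0\|^2}{4\pi^2r}>0\qquad\text{for }1\le r\le(N-P)/2 .$$

*Proof.* Rescale the loss $\mathcal L$ so that $\eta=1$ and $\mathcal L$ is $1$-smooth. The standard inequality

$$\mathcal L(y)\ge\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac12\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|^2$$

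becomes, with $\Phi_t=\mathcal L(\theta_t)-\frac12\|u_t\|^2$,

$$\Phi_t\ge\Phi_s-\langle u_s,\theta_{t+1}-\theta_{s+1}\rangle\qquad\text{for all }s,t.$$

In particular, $\Phi_{t-1}-\Phi_t\ge\|u_t\|^2$. For $e>s$, it follows that

$$\Big\langle u_s,\sum_{t=s+1}^eu_t\Big\rangle\ge\Phi_s-\Phi_e\ge\sum_{t=s+1}^e\|u_t\|^2 .$$

Therefore

$$\sum_{t=s+1}^e\|u_t-u_s\|^2\le\sum_{t=s+1}^e\big(\|u_s\|^2-\|u_t\|^2\big).$$

Taking $e=s+1$ shows that the norms are nonincreasing. Split the window into at most $r$ blocks of length at most $\lceil N/r\rceil$, and replace each block by its first update. The decreases in squared norm sum to at most $\|u_0\|^2$. The total squared error is thus at most $(\lceil N/r\rceil-1)\|u_0\|^2$.

For the lower bound, take $\eta=1$, $\theta_0=0$ and

$$\mathcal L(\theta)=\sum_{j=P}^{N-1}\chi\big(j-\theta^{(j)}\big),\qquad \chi'(s)=\min\{\max\{s,0\},1\}.$$

Coordinate $j$ of $u_t$ equals $1$ for $t<j$ and $0$ afterward. The first $P$ updates coincide, and $\|u_0\|^2=n:=N-P$.

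The columns $u_{P-1},\dots,u_{N-2}$ form the $n\times n$ triangular matrix of ones. Its $k$-th singular value is

$$\left(2\sin\frac{(2k-1)\pi}{4n+2}\right)^{-1}\ge\frac{n}{\pi k}.$$

Sum the squares over $r<k\le2r$. ∎

## 05 Concluding Remarks

**Discarded energy.** On a convex quadratic with $\eta\le1/L$, it cannot grow faster than it does in the small-step limit. This holds at every rank $r$ and between any two windows longer than $r$.

**Prediction.** In the same setting, the first discarded singular value certifies a rank-$r$ forecast for the whole future. For regular windows, the corresponding singular vector supplies the decay rates.

**Limits.** A general convex loss can follow a straight history with a high-rank future, so applying these bounds to nonlinear training requires control of the model mismatch. We prove no exact law for momentum or AdamW, and make no claim about task performance.
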